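# On Coercive Forms and Reflexivity

Claude

*Autonomous unpublished manuscript*

Following Groh, the form $h(x,y)=\sup_{x'\in Tx}\langle x',y\rangle$ of a maximal monotone operator $T$ is called coercive if for every functional $f$ there is a centre $z\in\operatorname{dom}T$ such that $\{x\mid\langle f,z-x\rangle\le h(x,z-x)\}$ is relatively weakly compact. We ask how far the centre may move with $f$ if $T$ is to be surjective. If the centres lie in a finite dimensional subspace and grow sublinearly, then $T$ is surjective, in any Banach space. Linear growth is too much. Every nonreflexive Banach space carries a maximal monotone, $\omega$-continuous, coercive form whose centres lie on a line and grow linearly, although the range of its operator lies in a half-space. Hence the Browder theorem for forms, which was published for arbitrary Banach spaces, holds precisely in the reflexive ones.

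*Keywords:* Maximal monotone operators, forms, coerciveness, Browder theorem, reflexivity, type (NI)

*2020 Mathematics Subject Classification:* 47H05, 46B10

## 1. Introduction

A lower semicontinuous convex functional with a nonempty weakly compact sublevel set attains its minimum, whether or not the space is reflexive. Groh [7] proposed an analogue of this principle for monotone operators. Let $E$ be a real Banach space with dual $E'$, and let $T\colon E\to\mathfrak P(E')$ be maximal monotone with domain $D$. The *form* of $T$ is
$$h(x,y):=\sup_{x'\in Tx}\langle x',y\rangle ,\qquad x,y\in E .$$
It determines $T$, and is itself called *maximal monotone*. It is *$\omega$-continuous* if $x\mapsto h(x,z-x)$ is upper semicontinuous on $E$ for each $z\in E$. For $f\in E'$ and $z\in D$ put
$$\psi(f,z):=\{x\in D\mid \langle f,z-x\rangle\le h(x,z-x)\}.\tag{1}$$
If $T=\partial p$, this set lies in the sublevel set of $p-f$ through $z$. We call $z$ a *centre* for $f$ if $\psi(f,z)$ is relatively weakly compact. In the language of [7], $h$ is *coercive with respect to $f$* if $f$ has a centre, and *coercive* if every $f\in E'$ has one.

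In the classical coercivity condition one base point serves for all right-hand sides. Here the centre may depend on $f$. How much dependence is compatible with surjectivity? According to [7, Theorem 4.2] there is no restriction, since every $f$ with a centre is asserted there to lie in the range of $T$. Our main result shows that this fails in every nonreflexive space.

**Theorem 1.1.** *Let $E$ be nonreflexive. Then there are a vector $e_0$ with $0<\|e_0\|\le1$ and a maximal monotone operator $T\colon E\to\mathfrak P(E')$ with form $h$ such that:*

(i) *The domain $D$ is a locally finite union of parallel lines, one of which is $\mathbb Re_0$, and $h$ is $\omega$-continuous.*

(ii) *For every $f\in E'$ and every $t\ge2+2\|f\|$ the set $\psi(f,te_0)$ is a finite union of compact segments. In particular, $h$ is coercive.*

(iii) *The range of $T$ lies in a norm closed half-space of $E'$.*

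The gap in [7] is in the use of the Debrunner-Flor lemma. It is applied on a compact convex subset $K_F$ of a finite dimensional subspace $F$, and gives an inequality for $y\in D\cap K_F$. This inequality is then used for all $y\in D\cap F$.

The assertion of [7] is true for a familiar class of operators. A maximal monotone operator is of *type (NI)*, see [12], if
$$\inf_{(y,y')\in\operatorname{gra}T}\langle x''-y,x'-y'\rangle\le0\quad\text{for all }(x',x'')\in E'\times E''.$$
By [8] this is the same as Gossez's type (D). The usual regularization argument gives the following.

**Proposition 1.2.** *Suppose $T$ is maximal monotone of type (NI), and its form is coercive with respect to $f$. Then $f$ lies in the range of $T$.*

Our second theorem makes no assumption on the type of $T$.

**Theorem 1.3.** *Let $T\colon E\to\mathfrak P(E')$ be maximal monotone, and let $E_0\subset E$ be a finite dimensional subspace. Suppose that every $f\in E'$ has a centre $z_f\in E_0$, and that*
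$$\liminf_{t\to\infty}\|z_{tf}\|/t=0\quad\text{for all }f\in E'.\tag{$\alpha$}$$
*Then $T$ is of type (NI) and surjective.*

The growth condition is sharp. Multiplying the operator of Theorem 1.1 by $2/\epsilon$, we obtain a nonsurjective operator with centres on a line and $\|z_f\|\le2+\epsilon\|f\|$, for any prescribed $\epsilon>0$.

**Corollary 1.4.** *The following are equivalent.*

(a) *$E$ is reflexive.*

(b) *If a maximal monotone form on $E\times E$ is coercive with respect to $f$, then $f$ lies in the range of its operator.*

(c) *The operator of every maximal monotone, $\omega$-continuous, and coercive form on $E\times E$ has norm dense range.*

Gossez [6] showed that the classical coercivity condition does not force a norm dense range. That condition, however, only makes the sets (1) bounded. The work closest to Theorem 1.1 is Yang's recent disproof of Rockafellar's sum conjecture [14], simplified by Boţ [3]. It yields maximal monotone operators whose domains have nonconvex closure, and its counterexamples cover spaces having $c_0$ or $\ell^1$ as a subspace or quotient. The basic examples on $c_0$ in these papers are not coercive with respect to any $f$. Indeed, their graphs are invariant under translation by the multiples of a pair $(u,u')$ with $u\ne0$ and $\langle u',u\rangle=0$, so each set (1) contains a half-line.

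From [14] we take the idea of a limiting sequence which does not belong to the dual space. Triangular matrices have been used for nonreflexive counterexamples since [6], compare also [2]. For compactness conditions like (1) on convex sets, see [4].

Theorem 1.1 is proved in three steps. We first run through a list of rational linear inequalities, and keep each one that holds strictly at the points constructed so far. Every inequality that is kept contributes a sequence of new points tending to infinity. Next we show that the retained inequalities force an absolutely convergent expansion in terms of these points. This is done in Section 2. In Section 3 we deduce maximal monotonicity from the expansion. The positive results are proved in Section 4.

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbf 1=(1,1,\dots)$. For real sequences we put $g\cdot y:=\sum_jg_jy_j$ whenever the series converges. A segment may be a single point. The theorems of Eberlein and Krein on weak compactness can be found in [10].

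## 2. A Family of Linear Inequalities

This section concerns only real sequences, and $e_k$ denotes the $k$-th unit sequence. Put $\gamma_j:=j$ for odd $j\ge3$, and $\gamma_j:=0$ otherwise. Let $\gamma^k$ agree with $\gamma$ for $j\le k$ and vanish for $j>k$. Define the convex cone
$$N:=\{p\in\mathbb R^{\mathbb N}\mid p_1\le0,\ |p_j|\le-\gamma_j^2p_1\text{ for }j\ge2\}.$$

We equip $\Omega:=\mathbb R\times\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}\times\mathbb R\times\mathbb R$ with the product topology, which is metrizable and locally convex. Its continuous linear functionals are
$$L(\nu,y,g,s,\sigma)=\xi\cdot g+\eta\cdot y+\alpha s+\theta\sigma-2\rho\nu,\tag{2}$$
where $\xi$ and $\eta$ are finitely supported. We call $L$ a *test* if $\rho=1$, all coefficients are rational, and
$$\theta>0,\qquad\|\xi\|_1+\theta<\rho,\qquad\sum_j\gamma_j^2|\xi_j|<\xi_1.\tag{3}$$
Let $L_1,L_2,\dots$ enumerate the tests, where $L_i$ has coefficients $\xi^i,\eta^i,\alpha_i,\theta_i$. Set
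$$d_i:=\frac{1-(\eta^i+\alpha_i\mathbf 1)\cdot\xi^i}{\theta_i},\qquad M_i:=1+|\alpha_i|+\|\eta^i\|_\infty,\qquad R_i:=|d_i|+iM_i+\max_{l\le i}\frac{M_i+M_l}{\theta_l}.$$

Choose pairwise disjoint infinite sets $A_i$ of even positive integers such that each $k\in A_i$ is larger than $1/\theta_i$ and than all elements of the supports of $\xi^1,\dots,\xi^i,\eta^i$. For $k\in A_i$ put $R(k):=R_i$, $c_k:=k^3$, and
$$y^k:=\xi^i+\theta_ie_k,\qquad b^k_j:=\begin{cases}\eta^i_j+\alpha_i&\text{if }j<k,\\ d_i&\text{if }j=k,\\-R_i&\text{if }j>k,\end{cases}\qquad g^k:=b^k-\frac{\gamma-\gamma^k}{c_k}.$$
Finally, let
$$\zeta_k:=(1,\,y^k,\,g^k,\,\mathbf 1\cdot y^k,\,-R(k))\in\Omega .$$
The last nonzero entry of $y^k$ has index $k$. Since $\gamma_k=0$, we have
$$\|y^k\|_1<1,\qquad\sum_j\gamma_j^2|y^k_j|<1,\qquad|g^k_j|\le R(k)+\gamma_j,\qquad g^k\cdot y^k=b^k\cdot y^k=1.\tag{4}$$

Now we select a set $I\subset\mathbb N$ by recursion:
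$$i\in I\quad:\Longleftrightarrow\quad L_i(\zeta_k)<0\ \text{ for all }k\in A_l\text{ with }l\in I,\ l<i.$$
In particular, $1\in I$. Put $A:=\bigcup_{i\in I}A_i$.

**Lemma 2.1.**

(i) *We have $i\in I$ if and only if $L_i(\zeta_k)<0$ for all $k\in A$.*

(ii) *If $k,m\in A$ are distinct, then $g^k\cdot y^m+g^m\cdot y^k<2$.*

(iii) *If $k\in A$ and $p\in N\setminus\{0\}$, then $p\cdot y^k<0$.*

**Proof.** (i) The condition is clearly sufficient. Conversely, let $i,l\in I$ and $k\in A_l$. If $l<i$, then $L_i(\zeta_k)<0$ by the selection rule. If $l\ge i$, the support of $\xi^i$ lies below $k$, where $|g^k_j|\le M_l$. Hence
$$L_i(\zeta_k)=\xi^i\cdot g^k+(\eta^i+\alpha_i\mathbf 1)\cdot y^k-\theta_iR_l-2\le M_l+M_i-\theta_iR_l-2<0 .$$

(ii) Let $m<k$ and $k\in A_i$. As $k$ is even, $g^m_k=-R(m)$, so $g^m\cdot y^k=\xi^i\cdot g^m-\theta_iR(m)$. As $y^m$ is supported below $k$, we have $g^k\cdot y^m=(\eta^i+\alpha_i\mathbf 1)\cdot y^m$. Therefore
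$$g^k\cdot y^m+g^m\cdot y^k-2=L_i(\zeta_m)<0 .$$

(iii) We have $p_1<0$ and $p_k=0$. Thus, for $k\in A_i$,
$$p\cdot y^k=p\cdot\xi^i\le p_1\Big(\xi^i_1-\sum_j\gamma_j^2|\xi^i_j|\Big)<0.\qquad\square$$

Let $\mathcal C\subset\Omega$ be the closed convex cone generated by the points $\zeta_k$, $k\in A$, and the convex cone
$$U:=\{(\mu,0,r+p,0,\sigma)\mid\|r\|_\infty\le2\mu,\ \sigma\le2\mu,\ p\in N\}.$$

**Lemma 2.2.** *If $\zeta\in\Omega$ and $L_i(\zeta)\le0$ for all $i\in I$, then $\zeta\in\mathcal C$.*

**Proof.** Otherwise there is a functional (2) with $L\le0$ on $\mathcal C$ and $L(\zeta)>0$. Since $L\le0$ on $U$, its coefficients satisfy the non-strict versions of (3). The functional $L^0:=g_1+2\sigma-8\nu$ satisfies (3), and $L^0(\zeta_k)\le-R(k)$ by (4). We add a small positive multiple of $L^0$ to $L$ and rescale. Then $L$ satisfies (3) with $\rho=1$, and for some $\delta>0$
$$L(\zeta)>0,\qquad L(\zeta_k)\le-\delta R(k)\quad\text{for all }k\in A.$$
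By (4), each fixed coordinate of $\zeta_k/R(k)$ is bounded in $k$. Hence we may replace the finitely many nonzero coefficients of $L$ by nearby rationals, and obtain a test which is positive at $\zeta$ and negative at all $\zeta_k$, $k\in A$. By Lemma 2.1 (i) its index belongs to $I$, a contradiction. $\square$

The next lemma is the key step. The coordinate $\sigma$ keeps weight from escaping through the sequence of sets $A_i$. The coordinate $s$ keeps it from escaping inside a single $A_i$.

**Lemma 2.3.** *Let $(\nu,y,g,s,\sigma)\in\mathcal C$, and suppose that $\sum_jy_j$ converges to $s$. Then there are $\mu\ge0$, a sequence $r$ with $\|r\|_\infty\le2\mu$, an element $p\in N$, and numbers $\lambda_k\ge0$ with $\sum_{k\in A}\lambda_kR(k)<\infty$, such that coordinatewise*
$$\nu=\mu+\sum_{k\in A}\lambda_k,\qquad y=\sum_{k\in A}\lambda_ky^k,\qquad g=r+p+\sum_{k\in A}\lambda_kg^k.$$

**Proof.** The given point is the limit of a sequence
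$$(\mu_n,0,r^n+p^n,0,\sigma_n)+\sum_{k\in A}\lambda^n_k\zeta_k ,$$
where the first term is as in the definition of $U$, and the sums are finite with $\lambda_k^n\ge0$. For $i\in I$ put $\Lambda^n_i:=\sum_{k\in A_i}\lambda^n_k$.

The coordinate $\nu$ shows that $(\mu_n)$ is bounded. Since $\sigma_n\le2\mu_n$, the coordinate $\sigma$ then gives a constant $C$ with
$$\sum_{i\in I}R_i\Lambda^n_i\le C\quad\text{for all }n .$$
Now the coordinate $g_1$ and (4) show that $(p^n_1)_n$ is bounded, and hence so is each $(p^n_j)_n$. Passing to a diagonal subsequence, we may assume
$$\mu_n\to\mu,\qquad r^n_j\to r_j,\qquad p^n_j\to p_j,\qquad\lambda^n_k\to\lambda_k,\qquad\Lambda^n_i\to\Lambda_i .$$
Then $\|r\|_\infty\le2\mu$ and $p\in N$. By Fatou's lemma, $\sum_{k\in A_i}\lambda_k\le\Lambda_i$ and $\sum_iR_i\Lambda_i\le C$. Since $M_i\le R_i/i$, we have $\sum_{i>l}M_i\Lambda_i^n\le C/l$ for all $n$ and $l$. Consequently,
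$$\sum_{i\in I}t_i\Lambda^n_i\to\sum_{i\in I}t_i\Lambda_i\quad\text{whenever }|t_i|\le M_i\text{ for all }i.\tag{5}$$

Applying (5) to the coordinates $y_j$ and $s$ we find
$$y=\sum_{i\in I}\Big(\Lambda_i\xi^i+\theta_i\sum_{k\in A_i}\lambda_ke_k\Big),\qquad s=\sum_{i\in I}\Lambda_i(\mathbf 1\cdot\xi^i+\theta_i).$$
The first series converges absolutely in $\ell^1$. Therefore the hypothesis $s=\mathbf 1\cdot y$ reads
$$\sum_{i\in I}\theta_i\Big(\Lambda_i-\sum_{k\in A_i}\lambda_k\Big)=0 .$$
All terms are nonnegative and $\theta_i>0$. Hence $\Lambda_i=\sum_{k\in A_i}\lambda_k$ for every $i\in I$.

This gives the formula for $y$, and (5) with $t_i=1$ gives the one for $\nu$. For fixed $j$ we have $g^k_j=\eta^i_j+\alpha_i$ whenever $k\in A_i$ and $k>j$. So (5), together with $\lambda_k^n\to\lambda_k$ for the finitely many $k\le j$, gives the formula for $g_j$. $\square$

## 3. The Counterexample

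Throughout this section $E$ is nonreflexive. We use the following classical result on basic sequences of type $P^*$.

**Theorem 3.1 (Singer [13], Pełczyński [11]).** *A nonreflexive Banach space $E$ contains a bounded basic sequence $(e_j)_{j\ge0}$ for which there is $e'\in E'$ with $\langle e',e_j\rangle=1$ for all $j$.*

After scaling, $\|e_j\|\le1$. Since also $\|e_j\|\ge1/\|e'\|$, the coordinate functionals are uniformly bounded, see e.g. [1, Chapter 1]. Let $X$ be the closed span of $\{e_j\mid j\ge1\}$, and put $Y:=\mathbb Re_0\oplus X$. We identify $y\in X$ with its coefficient sequence, and $g\in X'$ with the sequence $(\langle g,e_j\rangle)_{j\ge1}$. Then $\langle g,y\rangle=g\cdot y$, and the following hold.

- $X$ contains the finitely supported sequences, and $\sum_jy_j$ converges for every $y\in X$.
- $X'$ contains the eventually constant sequences, and every $g\in X'$ is a bounded sequence.

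On $Z:=\mathbb R\times X\times X'$ consider the quadratic form
$$q(\nu,y,g):=g\cdot y-\nu^2 .$$
Put $G_0:=(\gamma+N)\cap X'$, and for $k\in A$ let
$$w_k:=(c_k,\ c_ky^k,\ \gamma+c_kg^k)=(c_k,\ c_ky^k,\ \gamma^k+c_kb^k).$$
The last component is eventually constant, so $w_k\in Z$. Define
$$G:=\{(0,0,g)\mid g\in G_0\}\cup\{w_k\mid k\in A\}.$$
The unbounded sequence $\gamma$ is not in $X'$, but it is the coordinatewise limit of the sequences
$$a^m:=\gamma^m-(1/m,0,0,\dots)\in G_0,\qquad m\in\mathbb N.\tag{6}$$
Here $a^m-\gamma\in N$ because $\gamma_j\le\gamma_j^2/m$ for $j>m$.

**Proposition 3.2.** *A point $v\in Z$ belongs to $G$ if and only if $q(v-w)\ge0$ for all $w\in G$.*

**Proof.** The form $q$ vanishes on differences of points $(0,0,g)$. For $\gamma+p\in G_0$ and distinct $k,m\in A$, we obtain from (4) and Lemma 2.1
$$q\big(w_k-(0,0,\gamma+p)\big)=-c_k\,p\cdot y^k\ge0,\qquad q(w_k-w_m)=c_kc_m(2-g^k\cdot y^m-g^m\cdot y^k)>0 .$$

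Conversely, let $v=(\nu,y,g)\in Z$ satisfy $q(v-w)\ge0$ for all $w\in G$. We first show that
$$\zeta:=(\nu,\,y,\,g-\gamma,\,\mathbf 1\cdot y,\,-\|g\|_\infty)$$
belongs to $\mathcal C$. Fix $i\in I$. For $k\in A_i$ the identity $b^k\cdot y^k=1$ gives
$$0\le q(v-w_k)=q(v)-\gamma^k\cdot y-c_k\beta_k,\qquad\text{where }\ \beta_k:=(g-\gamma)\cdot y^k+b^k\cdot y-2\nu .$$
As $|\gamma^k\cdot y|\le k^2\|y\|_\infty$ and $c_k=k^3$, we have $\limsup\beta_k\le0$ for $k\to\infty$ in $A_i$. On the other hand,
$$\beta_k=\xi^i\cdot(g-\gamma)+\theta_ig_k+\eta^i\cdot y+\alpha_i\sum_{j<k}y_j+d_iy_k-R_i\sum_{j>k}y_j-2\nu .$$
Since $\sum_jy_j$ converges and $g_k\ge-\|g\|_\infty$, this yields $\liminf\beta_k\ge L_i(\zeta)$. Thus $L_i(\zeta)\le0$ for all $i\in I$, and $\zeta\in\mathcal C$ by Lemma 2.2.

Lemma 2.3 now provides $\mu$, $r$, $p$ and $(\lambda_k)$ with
$$\nu=\mu+\sum_k\lambda_k,\qquad y=\sum_k\lambda_ky^k,\qquad g-\gamma=r+p+\sum_k\lambda_kg^k.$$
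By (4) there is a constant $C$ such that
$$|r_j|+|p_j|+\sum_m\lambda_m|g^m_j|\le C(1+\gamma_j^2)\ \text{ for all }j,\qquad\sum_k\lambda_k\sum_j(1+\gamma_j^2)|y^k_j|\le2\nu .$$
Hence $\gamma\cdot y$ converges absolutely, and we may expand and rearrange $Q:=(g-\gamma)\cdot y-\nu^2$. Using $g^k\cdot y^k=1$ we get
$$Q=-\mu^2+\sum_k\lambda_k(r\cdot y^k-2\mu)+\sum_k\lambda_k\,p\cdot y^k+\sum_{m<k}\lambda_k\lambda_m(g^k\cdot y^m+g^m\cdot y^k-2).\tag{7}$$
Every term on the right is nonpositive, by (4) and Lemma 2.1. But (6) gives
$$Q=\lim_{m\to\infty}q\big(v-(0,0,a^m)\big)\ge0 .$$
So every term in (7) vanishes. Thus $\mu=0$ and $r=0$, and by Lemma 2.1 (ii) at most one $\lambda_k$ is positive.

If none is positive, then $v=(0,0,\gamma+p)\in G$. If $\lambda_k>0$, then $p=0$ by Lemma 2.1 (iii), and $v=(\lambda_k,\lambda_ky^k,\gamma+\lambda_kg^k)$. For odd $j>k$ this means
$$g_j=(1-\lambda_k/c_k)\,j-\lambda_kR(k).$$
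Since $g$ is bounded, $\lambda_k=c_k$. Hence $v=w_k$. $\square$

**Proof of Theorem 1.1.** For $x=ae_0+y\in Y$ with $y\in X$, and $x'\in E'$, put
$$\tau(x,x'):=\tfrac12\big(a+\langle x',e_0\rangle\big),\qquad v(x,x'):=\Big(\tfrac12\big(a-\langle x',e_0\rangle\big),\ y,\ x'|_X\Big).$$
The linear map $(\tau,v)\colon Y\times E'\to\mathbb R\times Z$ is onto by the Hahn-Banach theorem, and
$$\langle x',x\rangle=\tau(x,x')^2+q\big(v(x,x')\big).\tag{8}$$
Define $T$ by
$$\operatorname{gra}T:=\{(x,x')\in Y\times E'\mid v(x,x')\in G\}.$$
By (8) and Proposition 3.2, $T$ is monotone. Let $(x,x')\in E\times E'$ be monotonically related to $T$. The values of $T$ are invariant under addition of the annihilator $Y^\perp$, and this forces $x\in Y$. For each $w\in G$ there is a point of $\operatorname{gra}T$ which $(\tau,v)$ maps to $(\tau(x,x'),w)$. Hence (8) gives $q(v(x,x')-w)\ge0$. By Proposition 3.2 we have $v(x,x')\in G$. Thus $T$ is maximal monotone.

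(i) The domain consists of the distinct lines $\mathbb Re_0$ and $c_ky^k+\mathbb Re_0$, $k\in A$. For $k\in A_i$, the $k$-th coordinate on the latter line equals $c_k\theta_i\ge k^2$. So a bounded set meets only finitely many of the lines.

Let $e_0'\in E'$ vanish on $X$ and satisfy $\langle e_0',e_0\rangle=1$. For $x\in D$ we have $T(x+ae_0)=Tx+ae_0'$, and $\langle\cdot,e_0\rangle$ is constant on $Tx$. Hence $h(x+ae_0,z-x-ae_0)$ equals $h(x,z-x)$ plus a polynomial in $a$. So on each line of $D$ the function $x\mapsto h(x,z-x)$ is continuous or identically $+\infty$. Outside $D$ it equals $-\infty$. By local finiteness it is upper semicontinuous on $E$.

(ii) Put $f_0:=\langle f,e_0\rangle$ and $\kappa:=(t-f_0)/2$, so that $2\kappa\ge2+\|f\|$. For $x\in D$ the number
$$\Delta(x):=\langle x'-f,x-te_0\rangle$$
does not depend on $x'\in Tx$, and $\psi(f,te_0)=\{x\in D\mid\Delta(x)\le0\}$. We have $\Delta(ae_0)=(a-f_0)(a-t)$. For $k\in A$, using (4),
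$$\begin{aligned}\Delta(ae_0+c_ky^k)&=(a-2c_k-f_0)(a-t)+c_k^2+c_k\,\gamma\cdot y^k-c_k\langle f,y^k\rangle\\&\ge-(c_k-\kappa)^2+c_k^2-c_k(1+\|f\|)\\&\ge c_k-\kappa^2 .\end{aligned}$$
Therefore $\psi(f,te_0)$ meets only finitely many lines. On each of them $\Delta$ is a monic quadratic polynomial in $a$, so the intersection is a compact segment.

(iii) Let $x''\in E''$ be a weak\* cluster point of $(e_{2j})_{j\ge1}$. Then $\langle x'',e'\rangle=1$, so $x''\ne0$. Let $x'$ lie in the range of $T$. If $x'|_X\in G_0$, then $\langle x',e_{2j}\rangle=0$ for all $j\ge1$. Otherwise there is $k\in A$ such that $\langle x',e_{2j}\rangle=-c_kR(k)$ for all large $j$. In both cases $\langle x'',x'\rangle\le0$. $\square$

## 4. Browder's Theorem

Now $E$ is an arbitrary real Banach space, and $T\colon E\to\mathfrak P(E')$ is maximal monotone with form $h$. Let $J:=\partial\frac12\|\cdot\|^2$ be the duality map. The Fitzpatrick function [5] of $T$ is
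$$\varphi(x,x'):=\sup_{(y,y')\in\operatorname{gra}T}\big(\langle x',y\rangle+\langle y',x\rangle-\langle y',y\rangle\big).$$
It satisfies $\varphi(x,x')\ge\langle x',x\rangle$, with equality on $\operatorname{gra}T$. Its conjugate $\varphi^*$ is defined on $E'\times E''$.

**Theorem 4.1 (Marques Alves and Svaiter [9, Theorem 2.5 and Corollary 3.7]).** *The following are equivalent.*

(a) *$T$ is of type (NI).*

(b) *$\varphi^*(x',x'')\ge\langle x'',x'\rangle$ for all $(x',x'')\in E'\times E''$.*

(c) *The range of $T(\cdot+z)+\mu J$ is norm dense in $E'$ for all $z\in E$ and $\mu>0$.*

**Proof of Proposition 1.2.** Let $z$ be a centre for $f$. By Theorem 4.1 there are $(x_n,x_n')\in\operatorname{gra}T$ and $u_n'\in J(x_n-z)$ with $\|x_n'+u_n'/n-f\|\le1/n^2$. Then
$$\langle x_n'-f,x_n-z\rangle\le\tfrac1n\|x_n-z\|\big(\tfrac1n-\|x_n-z\|\big).$$
Hence, for each $n$, either $\|x_n-z\|\le1/n$ or $x_n\in\psi(f,z)$. So $(x_n)$ is bounded, and a subsequence converges weakly to some $x\in E$. Since $\|u_n'\|=\|x_n-z\|$, we have $x_n'\to f$ in norm. Therefore $(x,f)$ is monotonically related to $T$, and $f\in Tx$. $\square$

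For Theorem 1.3 we combine the sets $\psi(f,z_f)$ into one weakly compact set which controls the whole graph.

**Lemma 4.2.** *Under the hypotheses of Theorem 1.3 there are $(z_1,z_1'),\dots,(z_m,z_m')\in\operatorname{gra}T$ and a weakly compact, convex, symmetric set $B\subset E$ such that for all $(x,x')\in\operatorname{gra}T$*
$$x\in\big(1+P(x,x')\big)B,\qquad\text{where }\ P(x,x'):=\sum_{j=1}^m\langle x'-z_j',x-z_j\rangle .$$

**Proof.** Choose affinely independent points $z_1,\dots,z_m\in D\cap E_0$ whose affine hull contains $D\cap E_0$, and choose $z_j'\in Tz_j$. For $(x,x')\in\operatorname{gra}T$ put
$$S(x):=\sum_{j=1}^m|\langle z_j',x\rangle|,\qquad\rho(x,x'):=1+P(x,x')+S(x).$$
Each summand of $P$ is nonnegative on $\operatorname{gra}T$. Hence $|\langle x',x-z_j\rangle|$ is at most a constant multiple of $\rho(x,x')$. Writing $z\in D\cap E_0$ as an affine combination of the $z_j$, we obtain a constant $C$ with
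$$\langle x',x-z\rangle\le C(1+\|z\|)\rho(x,x').$$
If $x\notin\psi(f,z_f)$, then $\langle f,x-z_f\rangle<\langle x',x-z_f\rangle$. Thus
$$\langle f,x-z_f\rangle\le C(1+\|z_f\|)\,\rho(x,x')\quad\text{for }(x,x')\in\operatorname{gra}T,\ x\notin\psi(f,z_f).\tag{9}$$
Let $W:=\{x/\rho(x,x')\mid(x,x')\in\operatorname{gra}T\}$. By (9) and the boundedness of $\psi(f,z_f)$, every $f\in E'$ is bounded above on $W$. So $W$ is bounded.

We claim that $W$ is relatively weakly compact. Take $(x_n,x_n')\in\operatorname{gra}T$, and put $\rho_n:=\rho(x_n,x_n')\ge1$. If some $\psi(f,z_f)$ contains $x_n$ for infinitely many $n$, then $(x_n/\rho_n)$ has a weak cluster point in $E$. Otherwise (9) applies, for each $f$, to all large $n$. A weak\* cluster point $x''\in E''$ of $(x_n/\rho_n)$ then satisfies
$$\langle x'',f\rangle\le C(1+\|z_f\|)\tag{10}$$
for all $f\in E_0^\perp$, since $\langle f,z_f\rangle=0$ for such $f$. Replace $f$ by $tf$, divide by $t$, and use $(\alpha)$. This shows that $x''$ vanishes on $E_0^\perp$, so $x''\in E_0$. The claim follows from Eberlein's theorem.

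Next we show that $S\le C_1(1+P)$ on $\operatorname{gra}T$ for some constant $C_1$. If not, there are $(x_n,x_n')\in\operatorname{gra}T$ with $S(x_n)/(1+P(x_n,x_n'))\to\infty$. Then $\|x_n\|\to\infty$, $\rho_n\to\infty$, and $S(x_n/\rho_n)\to1$. For each $f$, (9) applies to all large $n$, and $\langle f,z_f\rangle/\rho_n\to0$. So a weak\* cluster point $x''$ of $(x_n/\rho_n)$ satisfies (10) for all $f\in E'$. By $(\alpha)$ we get $x''=0$, which contradicts $\sum_j|\langle x'',z_j'\rangle|=1$.

Hence $\rho\le(1+C_1)(1+P)$ on $\operatorname{gra}T$. By Krein's theorem, $B:=(1+C_1)\,\overline{\operatorname{co}}\,(W\cup-W)$ has the required properties. $\square$

**Proof of Theorem 1.3.** In the notation of Lemma 4.2, let $\bar z$ and $\bar z'$ be the arithmetic means of the $z_j$ and the $z_j'$. Put $c:=\big(1+\sum_j\langle z_j',z_j\rangle\big)/m$. If $f$ belongs to the polar $B^\circ\subset E'$, then $\langle f,y\rangle\le1+P(y,y')$ for all $(y,y')\in\operatorname{gra}T$. After division by $m$ this says
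$$\varphi(\bar z,\bar z'+f/m)\le c .$$
Consequently, for $(x',x'')\in E'\times E''$,
$$\varphi^*(x',x'')\ge\langle x',\bar z\rangle+\langle x'',\bar z'\rangle+\frac1m\sup_{f\in B^\circ}\langle x'',f\rangle-c .$$
Suppose $\varphi^*(x',x'')<\infty$. Then $x''$ lies in a multiple of the bipolar of $B$ in $E''$. This bipolar equals $B$, because $B$ is weakly compact, convex, and symmetric. Hence $x''\in E$. Restricting the supremum which defines $\varphi^*$ to $\operatorname{gra}T$, we get
$$\varphi^*(x',x'')\ge\varphi(x'',x')\ge\langle x'',x'\rangle .$$
By Theorem 4.1, $T$ is of type (NI). By Proposition 1.2 it is surjective. $\square$

**Proof of Corollary 1.4.** On a reflexive space every maximal monotone operator is of type (NI), directly from maximality. So (a) implies (b) by Proposition 1.2. Clearly (b) implies (c), and (c) implies (a) by Theorem 1.1. $\square$

**Remark 4.3.** By Theorem 1.3, a maximal monotone operator on any Banach space is surjective if one point is a centre for all $f$. We do not know whether the finite dimensional subspace $E_0$ can be omitted from that theorem.
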